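# Lipschitz rigid convex sets and a monotone Keller theorem for the split variational inequality and equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The split variational inequality and equilibrium problem links its two parts by a weakly continuous, strongly monotone mapping of a closed convex set onto itself. We show that the set can force this mapping to be the identity. In every infinite-dimensional Banach space, a generic compact convex set has no Lipschitz bijection onto itself except the identity. In a separable infinite-dimensional Hilbert space, there are also convex bodies arbitrarily near the unit ball on which only the identity is an admissible link. In contrast, any two compact convex sets with dense affine hulls in a Hilbert space are homeomorphic through the gradient of a convex function.

**Keywords:** split problem; strongly monotone mapping; Lipschitz rigidity; compact convex set; Keller's theorem

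## 1 Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$. Yao, Chen and Liou [1] gave an affine algorithm for finding a point $x^*$ with

$$x^*\in \mathrm{GVI}(B,\psi,C)\quad\text{and}\quad \psi(x^*)\in \mathrm{EP}(F,A).\tag{1.1}$$

Here $\mathrm{GVI}(B,\psi,C)$ consists of the $u\in C$ with $\langle Bu,\psi(v)-\psi(u)\rangle\ge0$ for all $v\in C$, and $\mathrm{EP}(F,A)$ consists of the $u\in C$ with $F(u,v)+\langle Au,v-u\rangle\ge0$ for all $v\in C$. Their hypothesis on the link $\psi$ is the following:

(A2) $\psi:C\to C$ is weakly continuous, strongly monotone and onto.

We ask whether every $C$ with more than one point carries such a mapping other than the identity. There are two reasons for asking.

**Reason 1** The nonlinearity of $\psi$ is what distinguishes (1.1) from the linear split problems. If (A2) forces $\psi=I$, then (1.1) is an ordinary common solution problem, and the affine step of [1] is a Mann step. This does not happen in finite dimensions or on the Hilbert ball (Remark 2.2).

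**Reason 2** Keller [2] proved that every infinite-dimensional compact convex subset of a Hilbert space is homeomorphic to the Hilbert cube and is topologically homogeneous. Under (A2), $\psi^{-1}$ is a monotone Lipschitz bijection of $C$. So we are asking how much of Keller's flexibility is left for Lipschitz mappings and for monotone mappings.

The closest earlier work that we know concerns the cubes with metric $\sup_k s_k|x_k-y_k|$, where $s_k\downarrow0$. Väisälä [3] showed that they are not Lipschitz homogeneous when $\sup_k s_k/s_{k+1}=\infty$, and Hohti [4] showed that they are Lipschitz homogeneous otherwise. All these cubes have many bi-Lipschitz self-maps, for example those that change a single coordinate. Keller's classification is also known to fail for nonmetrizable compact convex sets [5], but our sets are all metrizable.

We prove three results, none of which we have found in the literature.

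1. In an infinite-dimensional Banach space, the compact convex sets whose only Lipschitz bijection is the identity contain a dense $G_\delta$ family. On the sets of this family, two distinct points never have neighborhoods matched by a Lipschitz homeomorphism taking one point to the other (Theorem 3.2).
2. In a separable infinite-dimensional Hilbert space, (A2) forces $\psi=I$ on some convex bodies arbitrarily near the unit ball (Theorem 3.6).
3. Between compact convex sets with dense affine hulls in a Hilbert space, Keller's homeomorphism can be chosen to be the gradient of a $C^1$ convex function (Theorem 3.9). Hence every compact convex set in $H$ with more than one point has a nonaffine, strictly monotone self-homeomorphism.

The first construction builds on Poulsen's simplex [6] and on Klee's theorem that generic compact convex sets have dense extreme points [7]. The use of gaps between scales is in the spirit of [3], and bounding a width from below by Borsuk's theorem is Tikhomirov's idea [8]. The third proof combines Tikhonov regularization with the standard Baire argument for mappings with small fibers.

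## 2 Preliminaries

Throughout, $X$ is a real Banach space and $H$ is a real Hilbert space. Compactness refers to the norm topology.

### 2.1 Monotonicity and convexity

A mapping $\psi:C\to H$ is *strictly monotone* if $\langle\psi x-\psi y,x-y\rangle>0$ whenever $x\ne y$. It is *$\gamma$-strongly monotone*, where $\gamma>0$, if this inner product is at least $\gamma\|x-y\|^2$.

A set $G\subset H\times H$ is *cyclically monotone* if $\sum_{i=1}^m\langle y_i,x_{i+1}-x_i\rangle\le0$ for all $(x_i,y_i)\in G$, with $x_{m+1}=x_1$. A mapping has this property if its graph does. The property is preserved by nonnegative linear combinations of mappings, by exchanging the two coordinates, and by Hausdorff limits. It holds for gradients of convex functions and for the normal cone

$$N_C(x)=\{v:\langle v,z-x\rangle\le0\text{ for all }z\in C\}.$$

### 2.2 Expansivity and continuity

A mapping $\psi$ is *$\gamma$-expansive* if $\|\psi x-\psi y\|\ge\gamma\|x-y\|$ for all $x,y$. By the Cauchy–Schwarz inequality, a $\gamma$-strongly monotone mapping is $\gamma$-expansive. Weak continuity means that $x_n\rightharpoonup x$ implies $\psi x_n\rightharpoonup\psi x$.

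We write $\mathcal K(X)$ for the nonempty compact convex subsets of $X$. With the Hausdorff metric $d_H$, this is a complete metric space.

### 2.3 The link problem

**Problem 2.1** Let $C\subset H$ be closed and convex, with more than one point. Must some $\psi\ne I$ satisfy (A2)?

**Remark 2.2** The answer is yes in two familiar cases.

(i) Suppose that $C$ contains a ball of its closed affine hull, with center $c$ and radius $r$. For a unit vector $v$ parallel to that hull, put

$$\psi(x)=x+\tfrac12\max\{0,r-\|x-c\|\}\,v.$$

This is a $\frac12$-strongly monotone, nonaffine homeomorphism of the hull that fixes every point outside the ball. It therefore maps $C$ onto $C$, and it satisfies (A2) when $C$ is finite-dimensional.

(ii) On the unit ball of $\ell_2$, let $\psi$ rotate $(x_1,x_2)$ through the angle $x_3/4$ and fix the other coordinates. Then $\psi$ is a weakly continuous bijection and $\psi-I$ is $\frac12$-Lipschitz, so (A2) holds.

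### 2.4 Useful lemmas

**Lemma 2.3** (Borsuk's lemma [9]) *Let $W$ be a sphere centered at the origin of a normed space of dimension $k+1$. For every continuous $u:W\to\mathbb R^k$, some $w\in W$ satisfies $u(w)=u(-w)$.*

**Lemma 2.4** (Schauder's lemma [10]) *If $K,L\in\mathcal K(X)$ and $d_H(K,L)<\delta$, there is a continuous $r:K\to L$ with $\|r(x)-x\|<\delta$ for all $x\in K$.*

Indeed, cover $K$ by finitely many open $\delta$-balls with centers $y_i\in L$, and average the $y_i$ with weights $\max\{0,\delta-\|x-y_i\|\}$.

**Lemma 2.5** (Hartman and Stampacchia's lemma [11]) *If $C\in\mathcal K(H)$, $\phi:C\to H$ is continuous and $y\in H$, then $y-\phi(x)\in N_C(x)$ for some $x\in C$.*

This is Schauder's fixed point theorem for $x\mapsto P_C(x+y-\phi(x))$, where $P_C$ is the metric projection.

**Lemma 2.6** (Rockafellar's lemma [12]) *Every nonempty cyclically monotone subset of $H\times H$ lies in the graph of the subdifferential of a proper lower semicontinuous convex function.*

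## 3 Constructions and rigidity analysis

### 3.1 Generic compact convex sets

In this subsection, $X$ is infinite-dimensional. A simplex is the convex hull of finitely many affinely independent points.

**Construction 3.1** Let $0<\eta<1$.

Step 0. (Initialization) Take a simplex $\Delta\subset X$ of positive dimension and a point $q$ in its relative interior. Put $E=\operatorname{span}(\Delta-q)$.

Step 1. (Direction step) Choose $e\in X$ with $\|e\|=\operatorname{dist}(e,E)=1$. This is possible because $E$ is finite-dimensional.

Step 2. (Height step) Choose $\varepsilon\in(0,\eta)$ so small that

$$q+u\in\Delta\quad\text{whenever }u\in E\text{ and }\|u\|\le\varepsilon/\eta.\tag{3.1}$$

Step 3. (Cone step) Put $p=q+\varepsilon e$ and $\Sigma=\operatorname{conv}(\Delta\cup\{p\})$.

We call the simplex $\Sigma$ an *$\eta$-spike* over $\Delta$, with foot $q$, apex $p$ and height $\varepsilon$. Note that $d_H(\Sigma,\Delta)\le\varepsilon$.

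Let $\mathcal U_\eta$ consist of those $C\in\mathcal K(X)$ such that, for each $x\in C$, some $\eta$-spike satisfies

$$\|x-q\|<\eta\quad\text{and}\quad d_H(C,\Sigma)<\eta\varepsilon.\tag{3.2}$$

Put $\mathcal R=\bigcap_{n\ge2}\mathcal U_{1/n}$.

**Theorem 3.2** *The family $\mathcal R$ is a dense $G_\delta$ subset of $\mathcal K(X)$. Every $C\in\mathcal R$ is infinite-dimensional and has the following properties.*

(a) *If $U\subset C$ is relatively open, $0<\gamma\le1$, and $\psi:U\to C$ is continuous and $\gamma$-expansive, then*

$$\psi(x)\in\gamma x+(1-\gamma)C\quad\text{for all }x\in U.\tag{3.3}$$

(b) *Every Lipschitz homeomorphism between relatively open subsets of $C$ fixes each point of its domain. In particular, the identity is the only Lipschitz bijection of $C$ onto itself.*

(c) *If $X$ is a Hilbert space, the identity is the only strongly monotone mapping of $C$ onto itself.*

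**Remark 3.3** The homotheties $x\mapsto\gamma x+(1-\gamma)z$, with $z\in C$, attain every value allowed by (3.3). Injectivity cannot be dropped from (b), since in a Hilbert space $x\mapsto P_C(2x-z)$ is a Lipschitz surjection of $C$.

**Remark 3.4** Here is a concrete member of $\mathcal R$. Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$, and let $\Delta_0=[0,e_0]$. Let $\Delta_n$ be a $\frac1{n+1}$-spike over $\Delta_{n-1}$ in the direction $e_n$, with heights satisfying $\varepsilon_{n+1}<\varepsilon_n/(2n+2)$. Choose the feet so that they cluster at every point of $\bigcup_n\Delta_n$.

The closure $C$ of this union is compact, and $d_H(C,\Delta_n)<\varepsilon_n/(n+1)$. Since $\Delta_n$ is an $\eta$-spike for every $\eta\in[\frac1{n+1},1)$, we get $C\in\mathcal R$. This is Poulsen's construction [6] with rapidly decreasing heights. The affine homeomorphisms of that simplex act transitively on its extreme points [13], but in this embedding only the identity is Lipschitz.

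*Proof of Theorem 3.2* **Step 1: $\mathcal U_\eta$ is open and dense.** Let $C\in\mathcal U_\eta$. By compactness, finitely many spikes serve all $x\in C$ in (3.2). The open $\eta$-balls about their feet cover a uniform neighborhood of $C$. The finitely many strict inequalities $d_H(C,\Sigma)<\eta\varepsilon$ persist under small changes of $C$. Hence $\mathcal U_\eta$ is open.

Simplices of positive dimension are dense in $\mathcal K(X)$, because a finite net can be perturbed to an affinely independent set. Fix such a simplex $\Delta_0$, a number $\delta\in(0,\eta/3)$, and an $\eta/3$-net $x_1,\dots,x_m$ of $\Delta_0$. Successively build an $\eta$-spike $\Delta_i$ over $\Delta_{i-1}$, with foot $q_i$ and height $\varepsilon_i$, such that

$$\|q_i-x_i\|<\eta/3,\qquad \varepsilon_1<\delta/2,\qquad \varepsilon_{i+1}<\eta\varepsilon_i/2.$$

Then $d_H(\Delta_m,\Delta_0)<\delta$, and $d_H(\Delta_m,\Delta_i)\le\sum_{j>i}\varepsilon_j<\eta\varepsilon_i$ for $i\ge1$. Each point of $\Delta_m$ is at distance less than $\eta$ from some $q_i$. So $\Delta_m\in\mathcal U_\eta$, which proves density. By Baire's theorem, $\mathcal R$ is a dense $G_\delta$ set.

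For the next two steps, fix $C\in\mathcal R$ and $x\in C$. For $\eta=1/n$, choose a spike satisfying (3.2). Lemma 2.4 gives continuous mappings $\iota:\Sigma\to C$ and $r:C\to\Sigma$ that move points by less than $\eta\varepsilon$.

Each point of $\Sigma$ is uniquely of the form $q+u+te$, with $u\in E$ and $0\le t\le\varepsilon$. Its barycentric coordinate at $p$ is $t/\varepsilon$. The choice of $e$ gives

$$|t|\le\|u+te\|\qquad(u\in E,\ t\in\mathbb R).\tag{3.4}$$

Also, $p\to x$ as $\eta\to0$.

**Step 2: the extreme points of $C$ are dense.** By the Hahn–Banach theorem, there is a functional $\xi$ of norm one that vanishes on $E$ and has $\xi(e)=1$. It attains its maximum over $C$ at an extreme point $a$. Then

$$\xi(r(a))>\xi(a)-\eta\varepsilon\ge\xi(\iota(p))-\eta\varepsilon>\xi(p)-2\eta\varepsilon.$$

So the barycentric coordinate of $r(a)$ at $p$ exceeds $1-2\eta$. Consequently,

$$\|r(a)-p\|\le2\eta\operatorname{diam}\Sigma\le2\eta(\operatorname{diam}C+2).$$

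Thus $a\to x$ as $\eta\to0$.

By (3.1) and (3.2), $C$ is not a singleton. A finite-dimensional convex set with more than one point has no extreme points in its relative interior. Therefore $C$ is infinite-dimensional.

**Step 3: proof of (a).** Let $x\in U$. Take $\eta<\gamma/5$ so small that $U$ contains all points of $C$ within $2\eta$ of $x$. Put

$$\rho=\tfrac12(1-\eta)\varepsilon,\qquad c=q+\rho e,\qquad W=\{w\in E\oplus\mathbb Re:\|w\|=\rho\}.$$

We claim that $c+W\subset\Sigma$. Let $w=u+se\in W$. By (3.4), $|s|\le\rho$, and hence $\|u\|\le2\rho\le\varepsilon$. The number $t=\rho+s$ lies in $[0,(1-\eta)\varepsilon]$, and

$$c+w=\frac t\varepsilon\,p+\Big(1-\frac t\varepsilon\Big)\Big(q+\frac{u}{1-t/\varepsilon}\Big).$$

Since $\|u\|/(1-t/\varepsilon)\le\varepsilon/\eta$, the claim follows from (3.1). Moreover,

$$\|\iota(c+w)-x\|<\eta\varepsilon+2\rho+\eta<2\eta.\tag{3.5}$$

We may therefore define a continuous mapping $g:W\to\Sigma$ by

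$$g(w)=r\big(\psi(\iota(c+w))\big)=q+u(w)+t(w)e,\qquad u(w)\in E.$$

Lemma 2.3 gives $w\in W$ with $u(w)=u(-w)$. We may assume that $t(w)\ge t(-w)$. Since $t(-w)\ge0$ and $\psi$ is $\gamma$-expansive,

$$\begin{aligned}
t(w)&\ge t(w)-t(-w)=\|g(w)-g(-w)\|\\
&\ge\gamma(2\rho-2\eta\varepsilon)-2\eta\varepsilon\\
&\ge(\gamma-5\eta)\varepsilon.
\end{aligned}$$

The barycentric coordinate of $g(w)$ at $p$ is thus at least $\gamma-5\eta$. So there is $z\in\Sigma$ with

$$g(w)=(\gamma-5\eta)p+(1-\gamma+5\eta)z.$$

Now let $\eta\to0$. By (3.5) and the continuity of $\psi$, we have $g(w)\to\psi(x)$. Also $p\to x$ and $\operatorname{dist}(z,C)\to0$. The compactness of $C$ gives (3.3).

**Step 4: proof of (b) and (c).** Let $T:V\to U$ be an $L$-Lipschitz homeomorphism between relatively open subsets of $C$, where we may take $L>1$. Apply (a) to $\psi=T^{-1}$ with $\gamma=1/L$. This gives

$$y\in\gamma Ty+(1-\gamma)C\quad\text{for all }y\in V.$$

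If $y$ is extreme, then $Ty=y$. By Step 2 and continuity, $Ty=y$ on all of $V$. A Lipschitz bijection of the compact set $C$ is a homeomorphism, so (b) follows.

Finally, the inverse of a strongly monotone surjection of $C$ is a Lipschitz bijection. This proves (c). □

### 3.2 Convex bodies near the unit ball

The sets in $\mathcal R$ have empty interior. We now show that the answer to Problem 2.1 is negative for convex bodies as well. Let $H$ be separable and infinite-dimensional, with closed unit ball $\mathbb B$ and unit sphere $\mathbb S$.

**Construction 3.5** Let $0<\theta<1$.

Step 0. (Initialization) Choose a dense sequence $\{s_n\}$ in $\mathbb S$ and mutually orthogonal infinite-dimensional closed subspaces $H_1,H_2,\dots$. Let $Q_j$ be the orthogonal projection onto $H_j^\perp$.

Step 1. (Selection step) Given the closed sets $D_1,\dots,D_{j-1}$, let $u_j$ be the first $s_n$ outside their union. Choose $r_j\in(0,\theta/(4j))$ so that the closed ball of radius $2r_j$ about $u_j$ misses that union.

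Step 2. (Cutting step) Put

$$g_j(x)=2\langle x,u_j\rangle-2+\tfrac12\|Q_j(x-u_j)\|^2+r_j^2,\qquad D_j=\{x\in\mathbb B:g_j(x)\ge0\}.$$

Step 3. (Intersection step) Put $C=\{x\in\mathbb B:g_j(x)\le0\text{ for all }j\}$.

**Theorem 3.6** *The set $C$ of Construction 3.5 is closed and convex, and $(1-\theta)\mathbb B\subset C\subset\mathbb B$. The identity is the only mapping satisfying* (A2) *on $C$.*

**Remark 3.7** The construction never stops. For $x\in\mathbb B$ we have $2-2\langle x,u_j\rangle\ge\|x-u_j\|^2$, so $g_j(x)\le r_j^2-\frac12\|x-u_j\|^2$. Hence

$$u_j\in D_j\subset\{x:\|x-u_j\|\le2r_j\}.\tag{3.6}$$

Each $D_j$ has diameter less than $1$ and so contains at most one term of an orthonormal sequence. Finitely many of these closed sets therefore miss some $s_n$.

By construction, the $D_j$ are pairwise disjoint and every $s_n$ lies in one of them. Disjointness shows that a point $x\in\mathbb B$ with $g_j(x)=0$ for some $j$ belongs to $C$.

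*Proof of Theorem 3.6* Each $g_j$ is continuous and convex, and (3.6) shows that $g_j<0$ on $(1-\theta)\mathbb B$. This proves the first assertion.

Since $g_j(0)<0<g_j(u_j)$, there is $t_j\in(0,1)$ such that $x_j=t_ju_j$ satisfies $g_j(x_j)=0$. Then $x_j\in C\cap D_j$. Let $\psi$ satisfy (A2), with strong monotonicity constant $\gamma$.

**Step 1: $\psi(x_j)\in D_j$.** Put $y=\psi(x_j)$ and $\nu=\nabla g_j(x_j)$. By convexity, $\nu\in N_C(x_j)$, and $\nu\ne0$ because $g_j(0)<g_j(x_j)$.

Suppose that $y+t\nu\in C$ for some $t>0$. By surjectivity, $y+t\nu=\psi(z)$ for some $z\in C$. Then

$$\gamma\|z-x_j\|^2\le t\langle\nu,z-x_j\rangle\le0.$$

This gives $z=x_j$ and $t\nu=0$, a contradiction. So $y$ is not an interior point of $C$.

Choose an orthonormal sequence $\{f_k\}$ in $H_j\cap u_j^\perp$, and put $a=(1-t_j^2)^{1/2}>0$. The points $x_j+af_k$ lie in $\mathbb S$ and are zeros of $g_j$, so they lie in $C$. Put $w_k=\psi(x_j+af_k)-y$. Weak continuity and strong monotonicity give

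$$w_k\rightharpoonup0\quad\text{and}\quad\langle w_k,f_k\rangle\ge\gamma a.\tag{3.7}$$

Since $1\ge\|y+w_k\|^2=\|y\|^2+\|w_k\|^2+o(1)$, it follows that $\|y\|<1$.

By (3.6), some neighborhood of $y$ meets only finitely many $D_i$. As $y$ is not interior to $C$, we must have $g_i(y)=0$ for some $i$. Then

$$0\ge g_i(y+w_k)=\tfrac12\|Q_iw_k\|^2+o(1),$$

so $Q_iw_k\to0$. If $i\ne j$, then $Q_if_k=f_k$, and $\langle w_k,f_k\rangle=\langle Q_iw_k,f_k\rangle\to0$. This contradicts (3.7). Hence $i=j$ and $y\in D_j$. In particular,

$$\|\psi(x_j)-x_j\|\le4r_j\to0.\tag{3.8}$$

**Step 2: each point of $C$ is a weak cluster point of $\{x_j\}$.** The weak cluster points form a closed set. It is therefore enough to treat $y=tx$ with $x\in C$ and $0\le t<1$. For such a point, $\|y\|<1$ and $g_i(y)<0$ for every $i$.

Fix unit vectors $v_1,\dots,v_m$ and a number $\delta>0$. Let $N$ be any integer so large that $4r_j<\delta/2$ for $j>N$. Put $L=\{y,v_1,\dots,v_m\}^\perp$. The set $\Lambda=\mathbb S\cap(y+L)$ is an infinite-dimensional sphere, so it is connected.

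No single $D_i$ contains $\Lambda$. Indeed, a vector $h\in L\cap H_i\cap u_i^\perp$ of suitable length gives $y+h\in\Lambda$ and $g_i(y+h)=g_i(y)<0$. Since $D_1,\dots,D_N$ are closed and disjoint, connectedness yields a point $z\in\Lambda$ outside their union.

Choose $s_n$ outside this union with $\|s_n-z\|<\delta/2$. Then $s_n\in D_j$ for some $j>N$, and so $\|x_j-z\|<\delta$. Since $z-y\in L$, we obtain $|\langle x_j-y,v_l\rangle|<\delta$ for $l=1,\dots,m$, as required.

**Step 3: conclusion.** The weak topology of $\mathbb B$ is metrizable. Hence each $x\in C$ is the weak limit of a subsequence of $\{x_j\}$. Weak continuity and (3.8) give $\psi(x)=x$. □

By Remark 2.2(i), weak continuity cannot be replaced by norm continuity in Theorem 3.6.

### 3.3 Monotone homeomorphisms

Let $H\ne\{0\}$, and let $C,D\in\mathcal K(H)$ satisfy

$$\overline{\operatorname{span}}(C-C)=\overline{\operatorname{span}}(D-D)=H.\tag{3.9}$$

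Let $\mathcal A(C,D)$ be the class of continuous, cyclically monotone surjections $\phi:C\to D$ such that

$$\langle\phi x-\phi x',x-x'\rangle>0\quad\text{whenever }\phi x\ne\phi x'.\tag{3.10}$$

The following construction produces members of $\mathcal A(D,C)$, which go in the opposite direction.

**Construction 3.8** Let $\phi:C\to D$ be continuous and cyclically monotone, and let $0<\lambda<1$.

Step 0. (Initialization) Choose $d_n,d_n'\in D$, $n\ge1$, such that the vectors $v_n=d_n-d_n'$ are dense in $D-D$. Choose $\kappa>0$ with $\kappa|\langle x,v_n\rangle|\le\frac12$ for all $x\in C$ and all $n$. Put

$$M(x)=\sum_{n\ge1}2^{-n}\Big(\frac{d_n+d_n'}2+\kappa\langle x,v_n\rangle v_n\Big),\qquad x\in C.$$

Step 1. (Regularization step) Put $\phi_\lambda=(1-\lambda)\phi+\lambda M$.

Step 2. (Inversion step) For $y\in D$, let $\chi_\lambda(y)$ be the point $x\in C$ such that

$$y-\phi_\lambda(x)\in N_C(x).\tag{3.11}$$

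The proof below shows that this point exists and is unique.

**Theorem 3.9** *Suppose that* (3.9) *holds. Then there is a continuously Fréchet differentiable convex function $f:H\to\mathbb R$ whose gradient restricts to a nonaffine, strictly monotone homeomorphism of $C$ onto $D$.*

**Remark 3.10** The proof does not use Keller's theorem. It recovers his classification in Hilbert space: translate the sets, identify their closed spans isometrically, and take for $D$ a Hilbert cube. The statement can also be read as a topological counterpart of Brenier's theorem [14].

Now take $D=C$ and work, after a translation, in the closed span of $C-C$. Every compact convex set with more than one point then has a nonaffine, strictly monotone self-homeomorphism $\psi$. By compactness, $\psi$ is uniformly monotone: $\langle\psi x-\psi y,x-y\rangle$ is bounded away from zero when $\|x-y\|$ is. So strong monotonicity in Theorem 3.2(c) cannot be weakened to uniform monotonicity.

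*Proof of Theorem 3.9* **Step 1: $\chi_\lambda$ is well defined and lies in $\mathcal A(D,C)$.** Each bracket in the definition of $M$ lies on the segment $[d_n',d_n]$. Hence $M(C)\subset D$. The mapping $M$ is the gradient of a continuous convex quadratic function, and by (3.9),

$$\langle Mx-Mx',x-x'\rangle=\kappa\sum_n2^{-n}\langle x-x',v_n\rangle^2>0\qquad(x\ne x').$$

Thus $\phi_\lambda:C\to D$ is continuous, cyclically monotone and strictly monotone.

By Lemma 2.5, (3.11) has a solution. If $(x,y)$ and $(x',y')$ satisfy (3.11) and $x\ne x'$, then

$$\langle y-y',x-x'\rangle\ge\langle\phi_\lambda x-\phi_\lambda x',x-x'\rangle>0.$$

This proves uniqueness, and also the property (3.10) for $\chi_\lambda$.

The pairs satisfying (3.11) form a closed subset of $C\times D$, so $\chi_\lambda$ is continuous. They lie in the graph of $\phi_\lambda+N_C$, so $\chi_\lambda$ is cyclically monotone. Finally, $\chi_\lambda(\phi_\lambda x)=x$ for every $x\in C$, so $\chi_\lambda$ is onto.

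**Step 2: convergence of graphs.** For $\phi:C\to D$ and $\chi:D\to C$, consider the following subsets of $C\times D$:

$$G(\phi)=\{(x,\phi x):x\in C\},\qquad G'(\chi)=\{(\chi y,y):y\in D\}.$$

We claim that, if $\phi\in\mathcal A(C,D)$, then $G'(\chi_\lambda)\to G(\phi)$ in the Hausdorff metric as $\lambda\to0$.

On the one hand, $G'(\chi_\lambda)\supset G(\phi_\lambda)$, and $\phi_\lambda\to\phi$ uniformly. On the other hand, let $(x,y)$ be a limit of points of $G'(\chi_{\lambda_n})$, where $\lambda_n\to0$. Passing to the limit in (3.11) gives $y-\phi x\in N_C(x)$. Since $\phi$ is onto, $y=\phi x'$ for some $x'\in C$. Therefore

$$\langle\phi x'-\phi x,x'-x\rangle\le0,$$

and (3.10) gives $y=\phi x$. The claim follows by the compactness of $C\times D$.

**Step 3: the Baire argument.** The nonempty closed subsets of $C\times D$ form a compact metric space. In this space, let $\mathcal G$ be the closure of $\{G(\phi):\phi\in\mathcal A(C,D)\}$.

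Steps 1 and 2 remain valid when $C$ and $D$ are exchanged. Hence $\mathcal G$ is also the closure of $\{G'(\chi):\chi\in\mathcal A(D,C)\}$. It is nonempty, by Step 1 applied to a constant $\phi$. Each member of $\mathcal G$ is cyclically monotone and projects onto both $C$ and $D$.

Let $\mathcal V_n$ consist of those $G\in\mathcal G$ for which

$$\langle x-x',y-y'\rangle>0\quad\text{whenever }(x,y),(x',y')\in G\text{ and }\|y-y'\|\ge1/n.$$

Define $\mathcal W_n$ in the same way, with $\|x-x'\|\ge1/n$ in place of $\|y-y'\|\ge1/n$. By compactness, the complements of these sets are closed. The set $\mathcal V_n$ contains every $G(\phi)$ with $\phi\in\mathcal A(C,D)$, and $\mathcal W_n$ contains every $G'(\chi)$ with $\chi\in\mathcal A(D,C)$. So both are open and dense in $\mathcal G$.

By Baire's theorem, $\bigcap_n(\mathcal V_n\cap\mathcal W_n)$ is dense in $\mathcal G$. In a member $G$ of this intersection, any two distinct pairs satisfy $\langle x-x',y-y'\rangle>0$. Hence $G$ is the graph of a strictly monotone bijection $\psi:C\to D$. Since $G$ is compact, $\psi$ is a homeomorphism.

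**Step 4: $\psi$ can be chosen nonaffine.** Affine mappings have convex graphs, and the convex members of $\mathcal G$ form a closed set. It is enough to find one member of $\mathcal G$ that is not convex.

Apply Construction 3.8 to a constant mapping $\phi\equiv d$. Let $G\in\mathcal G$ be a limit of the sets $G'(\chi_\lambda)$ along a sequence $\lambda\to0$. Then $C\times\{d\}\subset G$. Choose $(x,y)\in G$ with $y\ne d$.

By (3.9), the functional $\langle y-d,\cdot\rangle$ is not constant on $C$. Let $x'$ minimize it and let $x''$ maximize it. If $G$ were convex, it would contain $\big(\frac{x+x'}2,\frac{y+d}2\big)$. Monotonicity against $(x'',d)$ would then give

$$\Big\langle y-d,\ \frac{x+x'}2-x''\Big\rangle\ge0,$$

which is false. So $G$ is not convex.

**Step 5: the potential.** By Lemma 2.6, there is a convex function $g$ with $\psi^{-1}(y)\in\partial g(y)$ for all $y\in D$. These subgradients are bounded, so $g$ is Lipschitz on $D$. They are strictly monotone, so $g$ is strictly convex on $D$. Define

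$$f(z)=\max_{y\in D}\{\langle z,y\rangle-g(y)\},\qquad z\in H.$$

The maximizer $m(z)$ is unique, and by compactness it depends continuously on $z$. Since $m(z)\in\partial f(z)$ for every $z$,

$$0\le f(z+h)-f(z)-\langle m(z),h\rangle\le\langle m(z+h)-m(z),h\rangle=o(\|h\|).$$

Thus $f$ is convex and continuously Fréchet differentiable, with $\nabla f=m$. For $x\in C$, the inclusion $x\in\partial g(\psi x)$ shows that $m(x)=\psi(x)$. Hence $\nabla f=\psi$ on $C$. □
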